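# A Short Proof of Regulation for Event-Triggered Adaptive Control of a Reaction-Diffusion PDE-ODE Cascade, with Neural Operator Kernels and Corrected Update Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the main theorem of Yuan, Wang and Diagne (arXiv:2606.02114, Theorem 2), after a correction to its update laws. The printed laws omit the adjoint of the second backstepping transformation, and a scalar example shows that regulation can then fail for every choice of gains. With the adjoint restored, we prove all three conclusions: global $L^2$ regulation with bounded estimates, convergence of the input, and the global stability estimate. We assume a sufficiently accurate DeepONet with $C^2$ trunk and Lipschitz branch, a projection bound below twice the Robin coefficient, admissible initial estimates, and suitably large design constants. The proof rests on one inequality for frozen parameters, which survives small perturbations of the kernel. It needs no perturbed target system, no inverse kernels, and no time derivatives of the kernel equations. We also construct networks that are accurate on the whole projection set, so nothing has to be assumed about the trajectory of the estimate.

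**Index Terms**—Reaction-diffusion PDE, PDE-ODE cascade, backstepping, adaptive control, event-triggered control, neural operator.

## I. Introduction

### A. State of the art

**Boundary Control of Reaction-Diffusion PDEs and PDE-ODE Cascades.** Backstepping stabilizes a reaction-diffusion equation by mapping it to a heat equation through a Volterra transformation [2]. For an ODE actuated through a heat equation, the kernels are explicit [3]. We use both facts.

**Event-Triggered Boundary Control of PDEs.** A switched trigger excludes Zeno behavior by waiting for a fixed time after each update; see, e.g., [4]. The trigger studied here is that of Yuan, Wang and Diagne [1], who credit its auxiliary clock to [5].

**Adaptive Boundary Control of Reaction-Diffusion PDEs.** Logarithmic Lyapunov functionals with normalized update laws go back to Praly and were developed for parabolic boundary control in [6]. Obtaining the update law from a parameter-dependent Lyapunov function is classical [7]. So is the use of weak formulations in adaptive control [8].

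**Neural Operators for Backstepping Control of PDEs.** Learned kernels were combined with adaptation in [9], with event triggering in [10], and with both, for a cascade, in [1]. These proofs derive a perturbed target system and bound its terms separately. The approximation results in [1], [9] concern estimates lying in a compact set of functions, which the projection does not ensure. Vazquez and Krstic [11] keep the exact transformation and regard the gain error as a perturbation. Our Lemma 1 is related in spirit, but it perturbs the Lyapunov operator as well as the gain.

### B. Contributions

The closest work is [1], which contains the only earlier argument for this theorem known to us. The controller, the trigger and the Lyapunov functional below all come from that paper.

- **A shorter proof.** Backstepping is used once, at frozen parameters (Lemma 1). One energy estimate then covers the nominal and the adaptive loop (Lemma 2). These replace the perturbed target systems, the three inverse kernels, the three kernel time-derivative bounds and the five remainder estimates of [1]. Barbalat's lemma is not needed.

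- **A correction.** The theorem cannot be proved verbatim, because it is false for the printed update laws (Proposition 1). In [1], the perturbation terms pass from the first target system to the second without being acted on by the second transformation. The repair is to replace $\beta(x)$ in the update laws by $\beta(x)-\int_x^1h(y,x)\beta(y)\,dy$.

- **A weaker accuracy requirement.** The accuracy we need follows from the one used in [1]. A single DeepONet with integral sensors attains it on the whole projection set (Lemma 3).

We do not treat the network-free adaptive variant [1, Theorem 3].

Section II states the problem. Sections III and IV cover the nominal designs, and Section V proves the main theorem. Section VI gives the counterexample, and Section VII concludes.

### C. Notation

1. The state is $z=(u,X)$. The spaces $\mathsf H=L^2(0,1)\times\mathbb R^n$ and $\mathsf V=H^1(0,1)\times\mathbb R^n$, and their first factors, have norms $\|\cdot\|$ and $\|\cdot\|_1$. Brackets denote the inner product of $L^2$ or $\mathsf H$, or the duality between $\mathsf V'$ and $\mathsf V$. Agmon's inequality reads $\|z\|_\infty^2\le C\|z\|\|z\|_1$.

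2. For a kernel $g$ on $\mathcal T=\{0\le y\le x\le1\}$, put $Dg=g_x+g_y$ and
$$I_gu(x)=\int_0^xg(x,y)u(y)\,dy,\qquad I_g^*u(y)=\int_y^1g(x,y)u(x)\,dx .$$

3. The constant $C$ may change from line to line. It never depends on time, on the initial data, or on the values of the true or estimated parameters.

## II. Problem Formulation

The plant is
$$\dot X=A(\theta)X+B(\theta)u(0,t),\tag{1}$$
$$u_t=u_{xx}+\lambda(x)u,\qquad u_x(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t),\tag{2}$$
where $A(\theta)=A_0+\sum_{i=1}^p\theta_iA_i$ and $B(\theta)=B_0+\sum_{i=1}^p\theta_iB_i$. The parameter $\alpha=(\lambda,\theta)$ is unknown.

**Assumption 1.** The vector $\theta$ lies in a known compact convex set $\Theta$. There are $K,P\in C^1(\Theta)$ and $Q\in C^0(\Theta)$, with $P,Q$ symmetric positive definite, such that
$$P(A+BK)+(A+BK)^TP=-Q\quad\text{on }\Theta.\tag{3}$$

**Assumption 2.** We have $\lambda\in C^2[0,1]$ and $\|\lambda\|_\infty\le\bar\lambda$, where $\bar\lambda\in(0,2q)$ is known.

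Every plant of [1] is covered. There $0\le\lambda<2q-1$, so the projection bound $\bar\lambda$ can always be chosen below $2q$. The set $\Theta$ may be the uncertainty set $\Pi$ of [1]. It may also be the box onto which [1] projects, and on which that paper uses (3).

Let $\Lambda=\{\mu\in C[0,1]:\|\mu\|_\infty\le\bar\lambda\}$. For $\zeta=(v,Y)\in\mathsf V$, define $\langle\mathcal B,\zeta\rangle=v(1)$ and
$$\langle\mathcal A_\alpha z,\zeta\rangle=-\langle u',v'\rangle-qu(1)v(1)+\langle\lambda u,v\rangle+Y^T\big(A(\theta)X+B(\theta)u(0)\big).\tag{4}$$
The operators $\mathcal A_\alpha:\mathsf V\to\mathsf V'$ are bounded uniformly for $\alpha\in\Lambda\times\Theta$. Since the initial data lie only in $\mathsf H$, we read (1)–(2) in the usual weak sense:
$$\dot z=\mathcal A_\alpha z+\mathcal BU,\qquad z\in L^2_{\rm loc}(\mathbb R_+;\mathsf V)\cap H^1_{\rm loc}(\mathbb R_+;\mathsf V')\subset C(\mathbb R_+;\mathsf H).\tag{5}$$

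## III. Nominal Continuous-in-Time Control Design

In this section $\alpha=(\lambda,\theta)$ is any point of $(\Lambda\cap C^2)\times\Theta$. By [2], the problem
$$k_{xx}-k_{yy}=\lambda(y)k,\qquad k_y(x,0)=0,\qquad k(x,x)=-\tfrac12\int_0^x\lambda\tag{6}$$
has a unique solution $k_\lambda\in C^2(\mathcal T)$. Appendix A shows that $\|k_\lambda\|_{C^1}\le C$.

The other two kernels are explicit, as in [3]. With $\mathsf c_M(x)=\sum_{j\ge0}M^jx^{2j}/(2j)!$, set
$$\gamma=K\mathsf c_{A+BK},\qquad h(x,y)=h_0(x-y),\qquad h_0(x)=\int_0^xK\mathsf c_A(s)B\,ds.\tag{7}$$
The matrix $Z=\mathsf c_{A+BK}$ solves $Z''=AZ+B\gamma$. Apply variation of constants, then multiply by $K$ on the left and by $B$ on the right. This gives
$$h_0'=\gamma B-I_h(\gamma B).\tag{8}$$
Hence $h$ is the kernel defined in [1, (27)–(30)].

Let $g\in C^1(\mathcal T)$ be $k_\lambda$ or an approximation of it. Put $r=q-\frac12\int_0^1\lambda$, so that $r\ge r_0:=q-\bar\lambda/2>0$. The transformation, the gain $\ell\in\mathsf H$ and the Lyapunov operator $\mathcal P$ are
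$$w=u-I_gu-\gamma X,\qquad Tz=\beta=w-I_hw,\tag{9}$$
$$\langle\ell,z\rangle=\int_0^1\big[(g_x+rg)(1,y)\,u(y)+(h_x+rh)(1,y)\,w(y)\big]dy+(\gamma'+r\gamma)(1)X,\tag{10}$$
$$\mathcal Pz=\rho\,T^*Tz+(0,2PX)=\Big(\rho\,(b-I_g^*b),\ \ 2PX-\rho\int_0^1\gamma^Tb\,dy\Big),\qquad b:=\beta-I_h^*\beta.\tag{11}$$
Formula (10) is the feedback [1, (31)–(33)]. The weight $\rho$ is fixed once and for all, subject to
$$\rho>(1+r_0^{-1})\max_\Theta\frac{|PB|^2}{\lambda_{\min}(Q)}.\tag{12}$$

We measure kernels in the norm
$$\|g\|_\star=\|g\|_\infty+\sup_S\Big|\int_SDg\Big|,$$
where $S$ runs over the horizontal and vertical segments in $\mathcal T$. Since $g_x=Dg-g_y$, every integral of $g_x$ in the variable $y$ is at most $2\|g\|_\star$ in modulus. The same holds for integrals of $g_y$ in $x$. Now
$$(I_gu)'=g(x,x)u+I_{g_x}u,\qquad (I_g^*u)'=-g(y,y)u+I^*_{g_y}u,$$
so one integration by parts yields
$$\|I_gu\|_1+\|I_g^*u\|_1+\|I_{g_x}u\|_\infty\le C\|g\|_\star\|u\|_1.\tag{13}$$

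**Lemma 1.** *Under Assumptions 1–2 and (12), there are $c,\iota_*>0$, independent of $\alpha$, such that $\|g-k_\lambda\|_\star\le\iota_*$ implies*
$$\langle z,\mathcal Pz\rangle\ge c\|z\|^2,\qquad\big\langle\mathcal A_\alpha z+\mathcal B\langle\ell,z\rangle,\ \mathcal Pz\big\rangle\le-c\|z\|_1^2\qquad(z\in\mathsf V).\tag{14}$$

*Proof.* Take $\iota_*\le1$, so that all kernels are uniformly bounded. Gronwall's inequality, applied to both equations in (9), gives $\|z\|\le C(\|\beta\|+|X|)$. This proves the first inequality.

For the second, suppose first that $g=k=k_\lambda$. Differentiating (9) in $x$ gives $\|u'\|\le\|\beta'\|+C\|z\|$, and hence
$$\|z\|_1\le C(\|\beta\|_1+|X|).\tag{15}$$
By (13), both sides of the desired inequality are continuous on $\mathsf V$. By density we may therefore assume $u\in C^2$ and $u'(0)=0$. For such $u$ and any $C^2$ kernel $G$,
$$(I_Gu)''-I_Gu''=2DG(x,x)\,u-G_y(x,0)\,u(0)+I_{G_{xx}-G_{yy}}u.$$
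Apply this to $(k,u)$ using (6). Since $w'(0)=0$, apply it also to $(h,w)$ using (8). The results are
$$(1-I_k)(u''+\lambda u)=(u-I_ku)'',\qquad(1-I_h)\big(w''-\gamma Bw(0)\big)=\beta''.$$

Put $U=u'(1)+qu(1)$. As $\beta(0)=w(0)=u(0)-KX$, we have
$$\mathcal A_\alpha z+\mathcal BU=\big(u''+\lambda u,\ (A+BK)X+B\beta(0)\big).$$
By the two identities above and $\gamma''=\gamma(A+BK)$, the map $T$ sends this vector to $\beta''$. From (9)–(11) we also read off
$$\beta'(0)=0,\qquad\beta'(1)+r\beta(1)=U-\langle\ell,z\rangle,\qquad\langle\mathcal B,\mathcal Pz\rangle=\rho\beta(1).\tag{16}$$
The quantity to be estimated therefore equals
$$\rho\langle\beta'',\beta\rangle-\rho\beta(1)\big(\beta'(1)+r\beta(1)\big)-X^TQX+2X^TPB\beta(0),$$
which is
$$-\rho\big(\|\beta'\|^2+r\beta(1)^2\big)-X^TQX+2X^TPB\beta(0).$$
We have $\|\beta\|_\infty^2\le(1+r_0^{-1})(\|\beta'\|^2+r\beta(1)^2)$. So (12) and (15) bound the last display by $-2c\|z\|_1^2$, for some $c>0$.

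Finally, replace $k$ by $g$. By (13), this changes $\mathcal P$ in $\mathcal L(\mathsf V)$, and $\ell$ in $\mathsf V'$, by at most $C\iota_*$. The quadratic form thus changes by at most $C\iota_*\|z\|_1^2$. Choose $\iota_*\le c/C$. ∎

## IV. Nominal Event-Triggered Control Design

We allow $\ell$ and $\mathcal P$ to depend on time, so that this section also serves the adaptive design. The input and the holding error are
$$U(t)=\langle\ell(t_j),z(t_j)\rangle,\qquad d(t)=\langle\ell(t),z(t)\rangle-U(t),\qquad t\in[t_j,t_{j+1}).\tag{17}$$
Let $\chi=0$ on $[t_j,t_j+\tau)$ and $\chi=1$ on $[t_j+\tau,t_{j+1})$. The trigger [1, (43)–(50)] starts from $t_0=0$, $m(0)=0$ and obeys
$$\begin{aligned}
t_{j+1}&=\inf\{t\ge t_j+\tau:\ m(t)\le0\},&\tau&=\int_{\omega_0}^{\omega_1}\frac{ds}{a_2s^2+a_1s+a_0},\\
\dot m&=-\eta m+\kappa_1\|u\|^2-\chi\lambda_dd^2,&m(t_{j+1})&=\omega_0\,d(t_{j+1}^-)^2,\\
\dot f&=-(1-\chi)(a_2f^2+a_1f+a_0),&f(t_j)&=\omega_1.
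\end{aligned}\tag{18}$$
All constants are positive, and $\omega_0<\omega_1$.

By construction, events are at least $\tau$ apart, $m\ge0$, and $\omega_0\le f\le\omega_1$. Just before an event $m=0$ and $f=\omega_0$. Just after it, $d=0$. Hence $m+fd^2$ does not jump, and neither does
$$\Upsilon=\frac{r_b}2\langle z,\mathcal Pz\rangle+m+fd^2=\frac{r_a}2\|\beta\|^2+r_bX^TPX+m+fd^2,\qquad r_a:=\rho r_b.\tag{19}$$

**Lemma 2.** *Consider a solution of (5), (17), (18) along which $\mathcal P$ and $\ell$ are locally $W^{1,1}$ in time, with values in $\mathcal L(\mathsf H)$ and $\mathsf H$. Suppose that, for almost every $t$, (14) holds with some $\hat\alpha(t)$ in place of $\alpha$, and*
$$\|\mathcal P\|_{\mathcal L(\mathsf V)}+\|\ell\|_1\le M,\qquad r_b\big(\|\dot{\mathcal P}\|_{\mathcal L(\mathsf H)}+\|\dot\ell\|\big)\|z\|\le M\|z\|_1.\tag{20}$$
*There is $C_*\ge1$, depending only on $c,M,\kappa_1,\omega_1$ and the known plant data, such that the conditions*
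$$r_b\ge C_*,\qquad\min\{a_0,\lambda_d\}\ge C_*r_b\tag{21}$$
*imply, almost everywhere,*
$$\dot\Upsilon\le\mathcal N-\mathcal D,\qquad\mathcal N:=r_b\big\langle(\mathcal A_\alpha-\mathcal A_{\hat\alpha})z,\mathcal Pz\big\rangle,\qquad\mathcal D:=\|z\|_1^2+d^2+\eta m.\tag{22}$$

*Proof.* Here $C$ has the dependence stated for $C_*$. The product rules below hold for smooth $\mathsf V$-valued $z$ and extend to the class (5) by density. Between events,
$$\dot z=\big(\mathcal A_{\hat\alpha}z+\mathcal B\langle\ell,z\rangle\big)+(\mathcal A_\alpha-\mathcal A_{\hat\alpha})z-\mathcal Bd.$$
By (14) and (20),
$$\frac{r_b}2\frac d{dt}\langle z,\mathcal Pz\rangle=r_b\langle\dot z,\mathcal Pz\rangle+\frac{r_b}2\langle z,\dot{\mathcal P}z\rangle\le\mathcal N-(cr_b-C)\|z\|_1^2+Cr_b|d|\,\|z\|_1.$$
Next, $\dot d=\langle\dot z,\ell\rangle+\langle\dot\ell,z\rangle$, so $|\dot d|\le C(\|z\|_1+|d|)$. In both phases of the trigger it follows that
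$$\frac d{dt}(m+fd^2)\le-\eta m-\min\{a_0,\lambda_d\}\,d^2+C(\|z\|_1^2+d^2).$$
Adding the two estimates and using Young's inequality gives
$$\dot\Upsilon\le\mathcal N-\big(\tfrac c2r_b-C\big)\|z\|_1^2-\big(\min\{a_0,\lambda_d\}-Cr_b\big)d^2-\eta m.$$
This implies (22) for $C_*$ large. ∎

The nominal result [1, Theorem 1] follows at once.

**Theorem 1.** *Let Assumptions 1–2 hold, let $\alpha$ be known, and take $g=k_\lambda$. Under (12) and (21), the quantity $\Omega=\|z\|^2+m+fd^2$ satisfies $\Omega(t)\le M_1e^{-\sigma t}\Omega(0)$, with $M_1,\sigma>0$ independent of $z(0)\in\mathsf H$.*

*Proof.* Here $\mathcal P$ and $\ell\in\mathsf V$ are constant, and $\hat\alpha=\alpha$. Lemmas 1 and 2 give $\dot\Upsilon\le-\mathcal D\le-\sigma\Upsilon$. By (14), $\Upsilon$ is comparable to $\Omega$. ∎

## V. Neural Operator-Based Adaptive Event-Triggered Control Design

### A. Adaptive Control Design

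By a *DeepONet* we mean a map
$$\hat{\mathcal K}(\mu)(x,y)=\sum_{i=1}^N\psi_i(\mu)\,\varphi_i(x,y),\tag{23}$$
with trunk functions $\varphi_i\in C^2(\mathcal T)$ and branch functions $\psi_i:\Lambda\to\mathbb R$ that are Lipschitz for $\|\cdot\|_\infty$. The branch may read point values or integrals of $\mu$. The *accuracy set* $\Lambda_\iota$ is the uniform closure of
$$\{\mu\in\Lambda\cap C^2:\ \|\hat{\mathcal K}(\mu)-k_\mu\|_\star\le\iota\}.$$

**Lemma 3.** *(a) Let $\mu\in\Lambda\cap C^2$ and $\tilde k=k_\mu-\hat{\mathcal K}(\mu)$. Suppose that*
$$|\tilde k|,\qquad 2\Big|\frac d{dx}\tilde k(x,x)\Big|,\qquad|\tilde k_{xx}-\tilde k_{yy}-\mu(y)\tilde k|$$
*are everywhere at most $\iota$, as they are under [1, (114)]. Then $\|\tilde k\|_\star\le(2+\bar\lambda)\iota$.*

*(b) For every $\iota>0$ there is a DeepONet with $\Lambda_\iota=\Lambda$. It consists of tanh networks and reads finitely many integrals of $\mu$.*

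*Proof.* See Appendix A. ∎

Let $\hat\alpha=(\hat\lambda,\hat\theta)$ be the estimate, with errors $\tilde\lambda=\lambda-\hat\lambda$ and $\tilde\theta=\theta-\hat\theta$. From now on, every quantity in (7) and (9)–(11), including $r$, is evaluated at $\hat\alpha(t)$, and $g=\hat k:=\hat{\mathcal K}(\hat\lambda)$. Then (10) is the adaptive feedback [1, (115)–(117)].

With $r_3=r_2r_a/r_b=\rho r_2$, the update laws are
$$\hat\lambda_t=\operatorname{Proj}\frac{r_1u\,(b-I_{\hat k}^*b)}{1+\Upsilon},\tag{24}$$
$$\dot{\hat\theta}=\operatorname{Proj}\left[\frac{\big(2r_2X^TP-r_3\int_0^1b\gamma\,dy\big)\big(A_iX+B_iu(0,t)\big)}{1+\Upsilon}\right]_{i=1}^p.\tag{25}$$
The laws printed in [1, (103)–(108)] have $\beta$ where these have $b=\beta-I_h^*\beta$.

In (24), Proj projects the velocity, at each $x$, onto the tangent cone of $[-\bar\lambda,\bar\lambda]$ at the current estimate. In (25) it does the same for $\Theta$. For an interval or a box, this is the rule of [1] that sets outward velocities to zero.

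Projection does not increase speed, and the part it removes is an outward normal. Comparing (24)–(25) with (4) and (11) therefore gives
$$\dot E\le-\frac{\mathcal N}{1+\Upsilon},\qquad E:=\frac{r_a}{2r_1}\|\tilde\lambda\|^2+\frac{r_b}{2r_2}|\tilde\theta|^2.\tag{26}$$
This is the only place where the correction is needed.

### B. Main Result

**Theorem 2.** *Let Assumptions 1–2 and (12) hold. Take $\iota_*$ from Lemma 1 and a DeepONet (23) with $\Lambda_{\iota_*}=\Lambda$. Fix any positive $\eta,\kappa_1,r_1,r_2,a_1,a_2$ and $\omega_0<\omega_1$. There is $C_*$, independent of the unknown parameters, such that the following holds under (21).*

*For every $u[0]\in L^2(0,1)$, $X(0)\in\mathbb R^n$ and $\hat\alpha(0)\in\Lambda\times\Theta$, the closed loop (1)–(2), (17)–(18), (24)–(25) has a unique global solution. Its events are at least $\tau$ apart, and:*

1. *The estimates $\hat\lambda,\hat\theta$ and the kernel $\hat k$ are bounded, and*
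$$\lim_{t\to\infty}\big(\|u[t]\|^2+|X(t)|^2+|d(t)|+m(t)\big)=0.$$
2. *The input satisfies $\lim_{t\to\infty}U(t)=0$.*
3. *There is $R>0$, independent of the initial data, such that for all $t\ge0$*
$$\Gamma(t)\le R\big(e^{R\Gamma(0)}-1\big),\qquad\Gamma:=\|u\|^2+|X|^2+m+fd^2+\|\tilde\lambda\|^2+|\tilde\theta|^2.$$

*For a DeepONet with $\Lambda_{\iota_*}\ne\Lambda$, the same conclusions hold for every solution whose estimate $\hat\lambda$ stays in $\Lambda_{\iota_*}$.*

By Lemma 3(a), the last sentence covers the setting of [1], where accuracy is required along the trajectory. By Lemma 3(b), networks needing no such condition exist.

*Proof.* Existence and uniqueness are checked in Appendix B. The projection keeps $\hat\alpha$ in $\Lambda\times\Theta$, so $\hat\lambda$, $\hat\theta$ and $\hat k$ are bounded.

We verify the hypotheses of Lemma 2. By (7), (9)–(11) and (23), both $\mathcal P\in\mathcal L(\mathsf V)\cap\mathcal L(\mathsf H)$ and $\ell\in\mathsf V$ are $C^1$ functions of the finitely many variables $\psi_i(\hat\lambda)$, $r$, $\hat\theta$. These variables are bounded and Lipschitz in $\hat\alpha$. Consequently, the first bound in (20) holds, and (14) extends by continuity to every $\hat\lambda\in\Lambda_{\iota_*}$.

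The numerators in (24)–(25) are at most $C\|z\|_\infty^2$. Agmon's inequality and (14) then give
$$\|\dot{\mathcal P}\|_{\mathcal L(\mathsf H)}+\|\dot\ell\|\le\frac{C\|z\|_\infty^2}{1+\Upsilon}\le\frac{C\|z\|\,\|z\|_1}{1+r_b\|z\|^2}.$$
Multiplying by $r_b\|z\|$ proves the second bound in (20). None of these constants depends on $r_b$, $a_0$ or $\lambda_d$. So (21) can be imposed without circularity, and (22) holds.

From here on, $C$ may depend on all the design constants. Let $V=\ln(1+\Upsilon)+E$. By (22) and (26),
$$\dot V\le-\frac{\mathcal D}{1+\Upsilon}.\tag{27}$$
The quantity $\Gamma$ is comparable to $\Upsilon+E$, and $V\le\Upsilon+E\le e^V-1$. Thus $V(t)\le V(0)$ proves property 3.

Since $1+\Upsilon\le e^{V(0)}$, inequality (27) also gives $\int_0^\infty\mathcal D\,dt<\infty$. We have $\Upsilon\le C\mathcal D$, so $\liminf_{s\to\infty}\Upsilon(s)=0$. Moreover $\dot\Upsilon\le\mathcal N\le C\mathcal D$, so for every $s$
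$$\sup_{t\ge s}\Upsilon(t)\le\Upsilon(s)+C\int_s^\infty\mathcal D\,dt.$$
Hence $\Upsilon\to0$, which completes property 1. Property 2 follows from $U=\langle\ell,z\rangle-d$. ∎

## VI. Analytical Example

This section shows that the printed update laws must be changed. It is not used in the proof of Theorem 2.

### A. Model and Design Parameters

Let $n=p=1$, $\Theta=[-1,1]$, $\nu=3\pi/2$, and
$$\lambda\equiv0,\quad q=\frac{3\nu}8,\quad A(\theta)=\nu^2(\theta-2),\quad B=1,\quad K=-4\nu^2-A,\quad P=1,\quad Q=8\nu^2.$$
Since $q>1/2$, these data satisfy all the assumptions of [1]. They satisfy ours for every $\bar\lambda\in(0,2q)$.

### B. Results

**Proposition 1.** *Use (24)–(25) with $\beta$ in place of $b$. Let $\bar\lambda,\iota>0$ be sufficiently small. Suppose that, at the constant estimate $\hat\lambda\equiv\bar\lambda$, the kernel in use satisfies $\|\hat k-k_{\bar\lambda}\|_\star\le\iota$. Then there are $\theta\in(-1,1)$ and admissible initial data for which $u\equiv1$ and $U\equiv q$ for all time. This holds for all positive adaptation gains, weights and trigger constants.*

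*Proof.* Take $u\equiv1$, $\hat\lambda\equiv\bar\lambda$ and $\hat\theta=1$. By (7),
$$\gamma(x)=-3\nu^2\cos2\nu x,\qquad h_0(x)=-3\nu\sin\nu x.$$
Consider first the limiting case $\hat k=0$, $r=q$. From (8), (9) and (16),
$$\beta(x)=4-3(1-\nu^2X)\cos\nu x,\qquad\langle\ell,z\rangle-q=3\nu\big(\tfrac12-\nu^2X\big).$$
At $X=1/(2\nu^2)$ we therefore have
$$\langle\ell,z\rangle=q,\qquad X>0,\qquad\min_x\,(\beta-I_{\hat k}^*\beta)>0,\qquad\int_0^1\beta\gamma\,dx<0.\tag{28}$$
Indeed, $\beta\ge5/2$. The integral equals $-3\nu/2$, because $\int_0^1\cos2\nu x\,dx=0$ and $\int_0^1\cos\nu x\cos2\nu x\,dx=-1/(3\nu)$.

By (A.3) below, $\|\hat k\|_\star+|r-q|\to0$ as $\bar\lambda,\iota\to0$. The equation in (28) is affine in $X$ with nonzero slope, and the inequalities are strict. By (13) and continuity, (28) still holds for some $X$ close to $1/(2\nu^2)$.

Put $\theta=2-1/(\nu^2X)$, which is close to $0$. Then $A(\theta)X+1=0$, so $(1,X)$ is an equilibrium of the plant under the input $U=q$. By (28), the numerators of the printed laws,
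$$r_1(\beta-I_{\hat k}^*\beta)\qquad\text{and}\qquad\Big(2r_2X-r_3\int_0^1\beta\gamma\,dx\Big)\nu^2X,$$
are positive. Both estimates are at their upper bounds, so the projection holds them fixed. The feedback therefore stays equal to $q$, and the state never moves. ∎

By Lemma 3(a), the example applies to every sufficiently accurate network in the sense of [1]. The argument is unchanged if $r$ is computed from the true $\lambda$.

## VII. Conclusion

For the corrected update laws, and under the hypotheses of Theorem 2, global regulation follows from three estimates: the frozen-parameter inequality (14), the energy estimate (22), and the cancellation (26). The kernel error enters only the first, as a small perturbation of a quadratic form. The update laws printed in [1] lack the cancellation and can leave the plant at a nonzero equilibrium.

It remains to treat the corrected adaptive loop with exact kernels. There the projection alone does not bound the gain in $H^1$, so (20) is not automatic.

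## Appendix

### A. Kernel bounds and proof of Lemma 3

For $g\in C^2(\mathcal T)$ and $\xi=(x+y)/2$, integration along a characteristic gives
$$Dg(x,y)=Dg(\xi,\xi)+\int_y^\xi(g_{xx}-g_{yy})(2\xi-s,s)\,ds.$$
For $g=\tilde k$ this yields $|D\tilde k|\le\iota/2+(1+\bar\lambda)\iota/2$, which proves part (a).

For $k=k_\mu$, the same identity and the boundary conditions in (6) give
$$Dk(x,y)=-\tfrac12\mu(\xi)+\int_y^\xi\mu(s)\,k(2\xi-s,s)\,ds,\tag{A.1}$$
$$k(x,y)=\int_0^xDk\big(s,\max\{0,s-x+y\}\big)\,ds.\tag{A.2}$$
Write $M_k(x)=\max\{|k(s,y)|:0\le y\le s\le x\}$. Then $|Dk(x,y)|\le\bar\lambda(1+M_k(x))$, and (A.2) with Gronwall's inequality yields
$$|k|\le e^{\bar\lambda}-1,\qquad|Dk|\le\bar\lambda e^{\bar\lambda}.\tag{A.3}$$
The function $k_x-k_y$ equals $Dk$ on $y=0$ and satisfies $D(k_x-k_y)=\mu(y)k$. Hence $\|k\|_{C^1}\le C$.

For part (b), let $\mu_1,\mu_2\in\Lambda\cap C^2$, and put $g=k_{\mu_1}-k_{\mu_2}$ and $\delta=\max_x|\int_0^x(\mu_1-\mu_2)|$. Subtract the two copies of (A.1). Integrate the term containing $(\mu_1-\mu_2)k_{\mu_1}$ by parts, using the $C^1$ bound. This gives
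$$\big|Dg(x,y)+\tfrac12(\mu_1-\mu_2)(\xi)\big|\le C\delta+\bar\lambda M_g(x).$$
The integral of $(\mu_1-\mu_2)(\xi)$ along any horizontal, vertical or slope-one segment is at most $C\delta$ in modulus. So (A.2) and Gronwall's inequality give $M_g\le C\delta$, and then
$$\|k_{\mu_1}-k_{\mu_2}\|_\star\le C\delta.\tag{A.4}$$

Take the sensors $\mathsf s(\mu)=\big(\int_0^{i/J}\mu\big)_{i=1}^J$. If $|\mathsf s(\mu_1)-\mathsf s(\mu_2)|\le1/J$, then $\delta\le(1+2\bar\lambda)/J$. The closure of $\mathsf s(\Lambda\cap C^2)$ is compact in $\mathbb R^J$. Cover it by finitely many open balls of radius $1/J$ with centers $\mathsf s(\mu_i)$, where $\mu_i\in\Lambda\cap C^2$. Let $(p_i)$ be a continuous partition of unity subordinate to this cover. By (A.4),
$$\Big\|k_\mu-\sum_ip_i(\mathsf s(\mu))\,k_{\mu_i}\Big\|_\star\le C/J\qquad(\mu\in\Lambda\cap C^2).$$

Choose $J$ with $C/J<\iota/2$. On a compact set, one-hidden-layer tanh networks approximate every polynomial uniformly together with its first derivatives [12, Theorem 4.1]. By density of polynomials, they approximate each $p_i$ uniformly and each $k_{\mu_i}$ in $C^1(\mathcal T)$. Making these finitely many replacements gives a DeepONet with error at most $\iota$ on $\Lambda\cap C^2$. That set is dense in $\Lambda$, so $\Lambda_\iota=\Lambda$. ∎

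### B. Existence and uniqueness of solutions

We use two classical results.

- Suppose $\mathcal A\in\mathcal L(\mathsf V,\mathsf V')$ satisfies $\langle\mathcal Az,z\rangle\le-c\|z\|_1^2+C\|z\|^2$ with $c>0$. Then $\dot z=\mathcal Az+F$, with constant $F\in\mathsf V'$ and initial value in $\mathsf H$, has a unique solution in the class (5) [13]. The operator $\mathcal A_\alpha$ qualifies by Agmon's inequality.

- For a closed convex subset of a Euclidean space and $F\in L^2_{\rm loc}$, the equation $\dot y=\operatorname{Proj}F(t)$ has a unique locally absolutely continuous solution in that set from each initial point of the set. Two solutions satisfy $|y_1-y_2|(t)\le|y_1-y_2|(0)+\int_0^t|F_1-F_2|$ [14, Chapter III].

Starting from $t_j$, hold $U$ constant and define $f$ and $\chi$ as if no further event occurred. The first result determines $z$ on $[t_j,\infty)$, independently of the estimator.

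Temporarily replace $m$ by $\max\{m,0\}$ in $\Upsilon$. The unprojected right-hand sides for $(\hat\alpha,m)$ are then Lipschitz on $\Lambda\times\Theta\times\mathbb R$ for the supremum norm. On bounded time intervals, Agmon's inequality bounds the Lipschitz constant and the unprojected estimator velocities by a multiple of $1+\|z(t)\|_1$, which is square integrable.

Apply the second result to $\hat\theta$ and to each $\hat\lambda(x,\cdot)$. Its estimate shows that Picard iteration preserves continuity in $x$ and converges to a unique solution on every bounded interval.

Up to $t_{j+1}$ we have $m\ge0$, so the replacement has no effect. If $t_{j+1}<\infty$, restart there. Since $t_{j+1}-t_j\ge\tau$, the solution is global. The argument applies equally to the laws in Proposition 1. ∎
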